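# Exact Reconstruction of Reachable Sets Under Shared Control for Subsystems with Linear Private Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Herbert, Vashishtha, Bansal and Tomlin showed that, for self-contained subsystems with a shared control, the backward reachable set (BRS) can be rebuilt from lower-dimensional computations in two of four cases. The other two include the task of steering every subsystem to its goal with one control. We give an exact reconstruction in all four cases for disturbance-free systems whose private states obey linear equations driven by a nonlinear core of dimension $m$. A family of linear equations on the core alone determines the maximal BRS and tube of any open target, and the minimal BRS of any closed target. No convexity is needed. For control-affine dynamics with a box of controls, we compute the reachability value at a given state to error $\varepsilon$ in time polynomial in $1/\varepsilon$, using $\tilde O(\varepsilon^{-2m})$ memory. The memory exponent is independent of the number of linear states, although the time exponent is not. Finally, we show that a dimension-independent memory exponent for nonlinear private dynamics, even smooth scalar ones, would refute a conjecture of Pilipczuk and Wrochna.

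## I. Introduction

Safety and performance guarantees for a vehicle often depend on knowing the states from which it can reach a goal or cannot escape a hazard. Hamilton-Jacobi (HJ) methods find these sets for nonlinear dynamics and nonconvex targets [2]. They do so by storing a grid on the whole state space, which exhausts memory after a few dimensions.

Chen et al. [1] avoid this grid for systems made of self-contained subsystems (SCSs). Even with a shared control, they recover exactly the maximal BRS of a union of subsystem targets and the minimal BRS of an intersection. They leave open the maximal BRS of an intersection and the minimal BRS of a union. In these cases the subsystems may ask for incompatible controls, a failure now called the *leaking corner*.

Later work makes various trade-offs. The methods of [3], [4], [7] give guaranteed approximations. Exactness can be certified where the subsystems have a common admissible control [5], or pursued through local corrections in the full space [6]. The exact decompositions of [8] split the task while retaining the state space. Other ways of avoiding a full grid use convexity [9], compute convex hulls [10], require a symmetry that preserves the target [11], or sample an approximating PDE [12]. Among general methods with a guaranteed error $\varepsilon$, grids [13] take polynomial time but have a memory exponent proportional to the dimension. Savitch's recursion [14] takes little memory but superpolynomial time.

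This paper resolves the two open cases when the private states evolve linearly, with arbitrary nonlinear forcing from the common states and the control. Both shared-control examples of [1], the Dubins Car and the 6D Acrobatic Quadrotor, have this form. The equations we solve have 1 and 2 space dimensions for these examples, whose subsystems have 2 and 4. In the control-affine case we obtain polynomial time together with a memory exponent set by the core alone. To our knowledge, no earlier method for the leaking corner has both properties.

Several ingredients are borrowed. Describing a reachable set as the support of a random process goes back to [15], and to [16] for random switching. Fourier transforms have been used for workspace densities [17] and for uncontrolled stochastic linear systems [18]. Saving memory by extracting coefficients of a generating function is due to Lokshtanov and Nederlof [19], and we use Kane's finite-field form of that idea [20].

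The paper is organized as follows:

- Sections II and III give the background and the problem formulation.
- Section IV proves the exact reconstruction.
- Section V proves the memory and time bounds, including a version for weakly nonlinear private dynamics.
- Section VI shows what obstructs an extension to general nonlinear private dynamics.

## II. Background

### A. System Dynamics

The state is $z\in\mathbb R^n$ and time runs over $[t,0]$, with $t<0$. Controls are measurable functions with values in a nonempty compact set $\mathcal U\subset\mathbb R^{n_u}$. There is no disturbance. We write $\zeta(s;z,t,u(\cdot))$ for the trajectory that starts at $z$ at time $t$, and $|\cdot|$ for the maximum norm.

Following [1], a system consists of $k$ SCSs if
$$
\dot z_c=f_c(z_c,u),\qquad \dot z_i=f_i(z_i,z_c,u),\quad i=1,\dots,k. \tag{1}
$$
We call $z_c$ the common state and $z_i$ the private state of subsystem $i$.

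### B. Backward Reachable Sets and Tubes

For a target $\mathcal T$, the maximal BRS, the minimal BRS and the maximal backward reachable tube (BRT) are
$$
\begin{aligned}
\mathcal R(t)&=\{z:\exists u(\cdot),\ \zeta(0;z,t,u(\cdot))\in\mathcal T\},\\
\mathcal A(t)&=\{z:\forall u(\cdot),\ \zeta(0;z,t,u(\cdot))\in\mathcal T\},\\
\bar{\mathcal R}(t)&=\{z:\exists u(\cdot),\ \exists s\in[t,0],\ \zeta(s;z,t,u(\cdot))\in\mathcal T\}.
\end{aligned}
$$
The minimal BRS of $\mathcal T$ is the complement of the maximal BRS of $\mathcal T^c$.

## III. Problem Formulation

### A. Definitions

**Definition 1 (Linear private dynamics).** Let $z=(x,y)$, where $x\in\mathbb R^m$, $y=(y_1,\dots,y_k)$ and $y_i\in\mathbb R^{d_i}$. The system has linear private dynamics with *core* $x$ if
$$
\dot x=f(x,u),\qquad \dot y=Ay+b(x,u). \tag{2}
$$
Here $A$ is a constant matrix, and $f,b$ are bounded, continuous, and Lipschitz in $x$ uniformly in $u$.

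We put $d=\sum_i d_i\ge1$, $d_*=\max_i d_i$ and $\operatorname{proj}_i(z)=(x,y_i)$.

If $f_i=A_iz_i+b_i(z_c,u)$ for every $i$ in (1), the core is $z_c$. Any private state that is not of this form is placed in the core, and then $d_i=0$. In particular, one subsystem may be fully nonlinear without $m$ exceeding its dimension.

For the Dubins Car, the core is the heading. For the 6D quadrotor of [1], it is the angle and the angular rate, with the dynamics cut off outside a bounded region containing the trajectories of interest.

**Definition 2 (Marker).** A function $g\ge0$ is a *marker* of $\mathcal S\subseteq\mathbb R^{m+d}$ if $\mathcal S=\{g>0\}$ and
$$
g(x,y)=\int_{\mathbb R^d}e^{\mathrm i\lambda\cdot y}\,\hat g(x,\lambda)\,d\lambda ,
$$
where $\hat g$ is bounded and continuous and $|\hat g(x,\lambda)|\le\rho(\lambda)$ for an integrable $\rho$.

Markers are bounded and continuous.

### B. Goals of This Paper

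The targets of main interest are
$$
\mathcal T=\bigcap_i\operatorname{proj}_i^{-1}(\mathcal T_i) \tag{3}
$$
and
$$
\mathcal T=\bigcup_i\operatorname{proj}_i^{-1}(\mathcal T_i). \tag{4}
$$

We have three goals.

- **Exact reconstruction.** Recover the full-dimensional sets from equations on the core.
- **Small memory.** Evaluate the reconstruction in polynomial time without a full-dimensional table.
- **Limits.** Determine whether linearity of the private dynamics can be dropped.

**Table I. Reconstruction under shared control**

| Set and target | Result of [1], for (1) | This paper, for (2) |
|---|---|---|
| Max. BRS, union | Exact, subsystem dimension | Exact, dimension $m$ |
| Min. BRS, intersection | Exact, subsystem dimension | Exact, dimension $m$ |
| Max. BRS, intersection | No | Exact, dimension $m$ |
| Min. BRS, union | No | Exact, dimension $m$ |
| Max. BRT, intersection | Needs the missing BRS | Exact, dimension $m$ |
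| Other target shapes | Not covered | Exact, dimension $m$ |

The last column takes open targets for maximal sets and closed targets for minimal sets. The listed dimension is that of each equation in a family indexed by $\lambda\in\mathbb R^d$.

## IV. Subsystems with Shared Control

Fix a Borel probability measure $\mu$ with support $\mathcal U$. If $f,b$ are affine in $u$ and $\mathcal U=[-1,1]^{n_u}$, we also allow the uniform measure on the vertices of $\mathcal U$.

Let $X_u(\sigma,x)$ be the core state reached from $x$ after time $\sigma$ under the constant control $u$. For $s\le s'\le0$, put
$$
E_\lambda(s,s',x,u)=\exp\Big(\mathrm i\lambda\cdot\int_s^{s'}e^{-\sigma A}\,b(X_u(\sigma-s,x),u)\,d\sigma\Big).
$$
Given a marker $g$, the *core equation* for $w_\lambda:[t,0]\times\mathbb R^m\to\mathbb C$ is
$$
\begin{aligned}
w_\lambda(s,x)=\int_{\mathcal U}\Big[&E_\lambda(s,0,x,u)\,\hat g(X_u(-s,x),\lambda)\\
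&+\int_s^0E_\lambda(s,s',x,u)\,w_\lambda(s',X_u(s'-s,x))\,ds'\Big]\mu(du).
\end{aligned}\tag{5}
$$
The equations for different $\lambda$ are independent, and none involves $y$. We reconstruct with
$$
\Phi_g(s,x,y)=\int_{\mathbb R^d}\exp(\mathrm i\lambda\cdot e^{-sA}y)\,w_\lambda(s,x)\,d\lambda. \tag{6}
$$

**Remark 1.** A real Lagrange multiplier for $y$ also produces an equation on the core, but it sees only the convex hull of the attainable values of $y$. The imaginary multipliers in (5) retain the set itself.

**Theorem 1.** *For a system of the form (2), equation (5) has a unique bounded continuous solution, and $\Phi_g$ is real and nonnegative.*

*(a) If $\mathcal T$ is open and $g$ is a marker of $\mathcal T$, then*
$$
\mathcal R(t)=\{z:\Phi_g(t,z)>0\},\qquad 
\bar{\mathcal R}(t)=\Big\{z:\int_t^0\Phi_g(s,z)\,ds>0\Big\}.
$$

*(b) If $\mathcal T$ is closed and $g$ is a marker of $\mathcal T^c$, then*
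$$
\mathcal A(t)=\{z:\Phi_g(t,z)=0\}.
$$

*The required markers always exist.*

In the two cases left open in [1], the data of (5) are assembled one subsystem at a time.

**Corollary 1.** *For a system of the form (2), let $\hat g(x,\lambda)=\prod_i\hat g_i(x,\lambda_i)$.*

*(a) Under (3), with $\mathcal T_i$ open and marked by $g_i$, we have $\mathcal R(t)=\{\Phi_g(t,\cdot)>0\}$.*

*(b) Under (4), with $\mathcal T_i$ closed and $\mathcal T_i^c$ marked by $g_i$, we have $\mathcal A(t)=\{\Phi_g(t,\cdot)=0\}$.*

*(c) Suppose that $\{(f,b)(x,u):u\in\mathcal U\}$ is convex for every $x$. Under (3) with closed $\mathcal T_i$, the set $\mathcal R(t)$ is the intersection, over integers $j\ge1$, of the sets given by (a) for the open $1/j$-neighborhoods of the $\mathcal T_i$. Taking complements gives $\mathcal A(t)$ under (4) with open $\mathcal T_i$.*

The proofs use two lemmas. The second is a version of sum-up rounding [21].

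**Lemma 1.** *Every open set has a marker.*

*Proof of Lemma 1:* The tent function satisfies
$$
\max(1-|\xi|,0)=\int_{\mathbb R}e^{\mathrm i\lambda\xi}\,\frac{1-\cos\lambda}{\pi\lambda^2}\,d\lambda .
$$
A product of shifted and scaled tents therefore marks any bounded open box. Write the open set as a countable union of boxes, with markers $g^{(j)}$ and bounded majorants $\rho_j$. Then
$$
g=\sum_{j\ge1}2^{-j}\,(1+\|\rho_j\|_1+\|\rho_j\|_\infty)^{-1}g^{(j)}
$$
marks the union. ∎

**Lemma 2.** *Let $\dot z=v_0(z)+v(z)u$ with $u\in[-1,1]^{n_u}$, where $v_0,v$ are Lipschitz and $v$ is bounded. Divide $[t,0]$ into $N$ steps of length $h$. For every control $u$ there is a control $\bar u$, constant on each step and with values in $\{-1,1\}^{n_u}$, whose trajectory stays within $O(h)$ of that of $u$. The constant is uniform over $u$ and over bounded sets of initial states.*

*Proof of Lemma 2:* Let $e(s)=\int_t^s(u-\bar u)$. On the step $[s,s+h]$, take $\bar u$ to be the coordinatewise sign of $e(s)+\int_s^{s+h}u$, breaking ties arbitrarily. By induction $|e|\le h$ at the ends of the steps, so $|e|\le3h$ everywhere.

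The two trajectories $\zeta,\bar\zeta$ satisfy
$$
\zeta(s)-\bar\zeta(s)=\int_t^s\big[v_0(\zeta)-v_0(\bar\zeta)+(v(\zeta)-v(\bar\zeta))\bar u\big]+\int_t^s v(\zeta)\,\dot e .
$$
Since $v(\zeta(\cdot))$ is Lipschitz, integration by parts bounds the last term by $O(h)$. Gronwall's inequality completes the proof. ∎

### A. Proof of Theorem 1

Markers exist by Lemma 1. Write (5) as $w=w^0+\mathcal Kw$, where $\mathcal K$ is the double integral. For bounded continuous $\varphi$, induction gives
$$
|\mathcal K^j\varphi(s,x)|\le\frac{|s|^j}{j!}\sup|\varphi| .
$$
Hence $w_\lambda=\sum_{j\ge0}\mathcal K^jw^0$ is the unique bounded continuous solution, and $|w_\lambda|\le e^{|t|}\rho(\lambda)$.

Let $\Pi_j$ be the set of tuples $\pi=(s_1,\dots,s_j,u_0,\dots,u_j)$ with $t<s_1<\dots<s_j<0$ and all $u_a\in\operatorname{supp}\mu$. Give it the measure $\nu_j=ds_1\cdots ds_j\,\mu^{\otimes(j+1)}$, which has mass $|t|^j/j!$.

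Each $\pi$ defines a step control $u_\pi$ that takes the values $u_0,\dots,u_j$ in turn and switches at the times $s_a$. Let $x_\pi(\cdot)$ be its core trajectory from $x$, and put
$$
\eta_\pi=\int_t^0e^{-\sigma A}\,b(x_\pi(\sigma),u_\pi(\sigma))\,d\sigma .
$$
By variation of constants,
$$
\zeta(0;z,t,u_\pi)=(x_\pi(0),\ e^{-tA}y+\eta_\pi).
$$
The factors $E_\lambda$ of consecutive intervals multiply, so
$$
\mathcal K^jw^0(t,x)=\int_{\Pi_j}e^{\mathrm i\lambda\cdot\eta_\pi}\,\hat g(x_\pi(0),\lambda)\,d\nu_j .
$$
Insert this in (6). Fubini's theorem applies because $\rho$ is integrable and $\sum_j\nu_j(\Pi_j)<\infty$. It gives
$$
\Phi_g(t,z)=\sum_{j\ge0}\int_{\Pi_j}g\big(\zeta(0;z,t,u_\pi)\big)\,d\nu_j . \tag{7}
$$
Thus $\Phi_g\ge0$. In case (a), $\Phi_g(t,z)>0$ implies that some $u_\pi$ ends in $\mathcal T$, so $z\in\mathcal R(t)$.

For the converse, note that almost-everywhere convergence of controls implies convergence of endpoints, by dominated convergence and Gronwall's inequality. In particular, the integrands in (7) are continuous in $\pi$.

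Every control is an almost-everywhere limit of $\mathcal U$-valued step controls. Therefore, when $\operatorname{supp}\mu=\mathcal U$, the endpoints of the controls $u_\pi$ are dense among all endpoints. For the vertex measure, Lemma 2 gives the same conclusion.

Now let $z\in\mathcal R(t)$. Since $\mathcal T$ is open, some $u_\pi$ ends in $\mathcal T$. The corresponding integrand in (7) is positive on a neighborhood of $\pi$, and that neighborhood has positive measure. Hence $\Phi_g(t,z)>0$.

For the tube, time invariance gives $\bar{\mathcal R}(t)=\bigcup_{s\in[t,0]}\mathcal R(s)$. A trajectory that meets the open set $\mathcal T$ lies in it for a time interval of positive length. So $z\in\bar{\mathcal R}(t)$ if and only if $\Phi_g(s,z)>0$ on such an interval. The function $\Phi_g(\cdot,z)$ is nonnegative, and it is continuous by dominated convergence. This proves (a).

Part (b) is (a) applied to $\mathcal T^c$. ∎

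### B. Proof of Corollary 1

By Fubini's theorem, $\prod_i g_i(x,y_i)$ is a marker of $\bigcap_i\operatorname{proj}_i^{-1}\{g_i>0\}$, with the stated $\hat g$. Theorem 1 then gives (a) and (b).

In (c), the velocity sets are convex and compact and the trajectories from $z$ are bounded. The set of endpoints from $z$ is therefore compact, by Filippov's theorem [22]. If it meets every enlarged target, a convergent subsequence of such endpoints has its limit in $\mathcal T$. The converse is immediate. ∎

### C. Example: The Dubins Car

Consider $\dot p_x=\cos\theta$, $\dot p_y=\sin\theta$, $\dot\theta=u\in[-1,1]$, with target $|p_x|,|p_y|<1/2$. Take the vertex measure, and let $\varphi_\pm$ be the bracket in (5) for $u=\pm1$. Differentiating along characteristics gives $w_\lambda=(\varphi_++\varphi_-)/2$ and
$$
\partial_s\varphi_\pm\pm\partial_\theta\varphi_\pm+\mathrm i(\lambda_1\cos\theta+\lambda_2\sin\theta)\varphi_\pm+\tfrac12(\varphi_++\varphi_-)=0,
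$$
$$
\varphi_\pm(0,\theta)=\prod_{i=1}^2\frac{2(1-\cos(\lambda_i/2))}{\pi\lambda_i^2}.
$$
These transport equations in one space variable determine the 3D maximal BRS.

Take $t=-\pi$ and $z=0$. A half turn ends at position $(0,\pm2)$, and driving straight ends at $(\pi,0)$. Thus $z$ lies in the back-projections of both subsystem BRSs. The center of the target also lies in the convex hull of the final positions.

However, every displacement has component at least $\int_{-\pi/2}^{\pi/2}\cos s\,ds=2$ along the heading at mid-time. So $z\notin\mathcal R(-\pi)$. Both the intersection of subsystem BRSs and the convex hull misclassify this state, whereas $\Phi_g(-\pi,z)=0$.

**Remark 2.** We make no claim about the minimal BRT, the set of states from which every trajectory meets $\mathcal T$. Theorem 3 of [1] identifies it with $\bigcup_s\mathcal A(s)$ when no $\mathcal A(s)$ is empty, but that hypothesis is insufficient. Take $\dot z=u\in[1,2]$, $\mathcal T=\{0\}\cup[10,\infty)$ and $t=-1$. Then $\mathcal A(s)=[10+s,\infty)$ for $s<0$. The state $-1$ lies in no $\mathcal A(s)$, yet all of its trajectories meet $\mathcal T$.

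## V. Reconstruction in Small Memory

A family of low-dimensional equations is useful only if it can be handled at reasonable cost. Direct quadrature of (6) is delicate, because $\Phi_g$ can be extremely small inside the BRS. We therefore use a discrete counterpart of (5) and (6) in exact arithmetic.

Let $\mathcal U=[-1,1]^{n_u}$ and $\hat u=(1,u)$, and consider
$$
\dot x=F(x)\hat u,\qquad \dot y=Ay+\big(B(x)+\delta\,G(x,y)\big)\hat u . \tag{8}
$$
The matrices $F,B,G$ are bounded and Lipschitz, and $\delta\in[0,1]$ is a given rational number. For $\delta=0$ this is the control-affine case of (2). For $\delta>0$ the private dynamics may be nonlinear and coupled to each other.

After rescaling time we take $t=-1$. For Lipschitz functions $l_i$, define
$$
V(z)=\inf_{u(\cdot)}\ \max_i\ l_i\big(\operatorname{proj}_i\zeta(0;z,-1,u(\cdot))\big). \tag{9}
$$
Then $\{V<0\}$ is the maximal BRS of the intersection of the targets $\{l_i<0\}$. Likewise, $\{V\ge0\}$ is the minimal BRS of the union of the targets $\{l_i\ge0\}$.

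Let $L$ bound $\|A\|$, $|z|$, $|l_i(0)|$, the sizes of $F,B,G$, and all Lipschitz constants. Algorithms run on a random-access machine. They read $A$, $z$ and function values from an oracle, using numbers of $O(\log(1/\varepsilon))$ bits. Constants may depend on $L,n,k,n_u$ and on the order $r$ below. The notation $\tilde O$ also hides powers of $\log(1/\varepsilon)$.

**Theorem 2.** *For a system of the form (8), a state $z$ and $0<\varepsilon\le1/2$, a deterministic algorithm computes $V(z)$ within $\varepsilon$ using $\tilde O(S)$ bits of memory and time $\tilde O(S\,\varepsilon^{-2(d+d_*)-1})$. Here*
$$
S=\varepsilon^{-2m}\ \text{ if }\delta=0,\qquad S=\varepsilon^{-2n}(\delta+\varepsilon)^{2d-n_u}\ \text{ if }\delta>0 .
$$

The usual set-valued Euler method with error $O(\varepsilon)$ uses a grid of mesh $\varepsilon^2$ [13], which has order $\varepsilon^{-2n}$ points. For $\delta=0$, Theorem 2 removes all linear states from this exponent. For $\delta$ of order one it gives no saving.

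For the Dubins Car and the 6D quadrotor, $2m$ equals the subsystem dimension. Up to logarithms, the missing cases therefore fit in the memory of one subsystem grid of mesh $\varepsilon$.

With smooth forcing, the coefficient of $d$ in the time exponent can be brought arbitrarily close to one.

**Theorem 3.** *Let $\delta=0$ and $r\ge1$. Suppose that $B$ is $C^{r+1}$, with derivatives bounded by $L$ and available from the oracle. There is an exponent $\kappa$, depending only on $m,n_u,r$, such that $V(z)$ can be computed within $\varepsilon$ using $\tilde O(\varepsilon^{-\kappa})$ bits and time*
$$
\tilde O\big(\varepsilon^{-(1+\frac1{r+1})(d+d_*)-\kappa-1}\big).
$$

Both proofs use an automaton with a finite state set $\Sigma$ and initial state $\sigma_0$. It reads words $u_0\cdots u_{N-1}$ over $\{-1,1\}^{n_u}$. At step $j$ it moves from $\sigma$ to $\operatorname{next}_j(\sigma,u_j)$ and emits $c_j(\sigma,u_j)\in\mathbb Z^d$.

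Let $C=(C_1,\dots,C_k)$, with $C_i\in\mathbb Z^{d_i}$, be the sum of the emissions. Given predicates $a_i$ with values in $\{0,1\}$, the word is *accepted* if $a_i(\sigma_N,C_i)=1$ for every $i$. The sum $C$ is not part of the state.

**Lemma 3.** *Let $\Lambda\ge N$ be an integer with $|C|\le\Lambda$ for every word, and let $|\Sigma|,\Lambda\le N^{O(1)}$. Suppose that transitions, emissions and predicates take time polylogarithmic in $N$. Then the existence of an accepted word can be decided with $\tilde O(|\Sigma|)$ bits in time $\tilde O(N|\Sigma|\Lambda^{d+d_*})$.*

*Proof of Lemma 3:* Let $Z\le2^{n_uN}$ be the number of accepted words. Take a prime $P>2\Lambda+1$ and $\xi=(\xi_1,\dots,\xi_k)\in(\mathbb F_P^\times)^d$. Using multi-index powers, compute in $\mathbb F_P$
$$
W_N(\sigma)=\prod_i\ \sum_{e_i\in\mathbb Z^{d_i},\,|e_i|\le\Lambda}a_i(\sigma,e_i)\,\xi_i^{-e_i},
$$
$$
W_j(\sigma)=\sum_u\xi^{c_j(\sigma,u)}\,W_{j+1}(\operatorname{next}_j(\sigma,u)).
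$$
This needs two tables of size $|\Sigma|$ and time $\tilde O(|\Sigma|(N+\Lambda^{d_*}))=\tilde O(|\Sigma|\Lambda^{d_*})$. Unrolling the recursion gives
$$
W_0(\sigma_0)=\sum_{\text{words}}\ \sum_{|e|\le\Lambda}\xi^{C-e}\prod_i a_i(\sigma_N,e_i).
$$

For an integer $\nu$, the sum of $\omega^\nu$ over $\omega\in\mathbb F_P^\times$ is $-1$ if $P-1$ divides $\nu$, and zero otherwise. Since $|C-e|<P-1$, only the terms with $e=C$ survive summation over $\xi$. Therefore
$$
\sum_\xi W_0(\sigma_0)\equiv(-1)^dZ\pmod P .
$$
We process one $\xi$ at a time and keep only the running sum.

Repeat this for the first $n_uN+1$ primes above $2\Lambda+1$. Their product exceeds $Z$, so $Z=0$ if and only if every residue vanishes. These primes are among the first $O(\Lambda)$ primes, and so have size $O(\Lambda\log\Lambda)$ by Chebyshev's bound. Trial division finds them within the stated resources. Each contributes $\tilde O(\Lambda^d)$ values of $\xi$, which gives the time bound. ∎

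### A. Proof of Theorem 2

Let $h=1/N$ and $s_j=-1+jh$. A word defines a control, whose exact trajectory we denote by $(x(s),y(s))$. By Lemma 2, restricting (9) to words changes $V(z)$ by $O(h)$. All estimates below are uniform over words.

We write $[v]_\eta$ for a vector within $O(\eta)$ of $v$, with entries in $\eta\mathbb Z$, obtained from the oracle values by a fixed rounding rule.

*The core.* Set
$$
x_0=[x(-1)]_{h^2},\qquad x_{j+1}=[x_j+hF(x_j)\hat u_j]_{h^2}.
$$
The local error is $O(h^2)$, so the discrete Gronwall inequality gives $|x_j-x(s_j)|=O(h)$. The points $x_j$ lie in a fixed box containing $O(N^{2m})$ lattice points.

*A coarse copy of $y$.* We construct $\tilde y_j$ such that
$$
\delta\,|\tilde y_j-y(s_j)|=O(h). \tag{10}
$$
If $\delta\le h$, take $\tilde y_j=0$. This needs no storage, and (10) holds because $y(\cdot)$ is bounded.

Otherwise let $M=\lceil1/\delta\rceil\le N$ and $H=Mh$, so that $h\le\delta H\le2h$. Start with $\tilde y=[y(-1)]_{H^2}$ and hold it fixed during each block of $M$ steps. At the end of a block, replace it by
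$$
\Big[\tilde y+HA\tilde y+\big(B(x_j)+\delta G(x_j,\tilde y)\big)\,h\sum_{\text{block}}\hat u\Big]_{H^2},
$$
where $x_j$ is the current core point.

The exact trajectory varies by $O(H)$ over a block, so it satisfies the same update with error $O(H^2)$. Before rounding, the update is $(1+O(H))$-Lipschitz in $\tilde y$. Hence $|\tilde y_j-y(s_j)|=O(H)$ for all $j$, which gives (10). The copy takes $O(H^{-2d})$ values, and the partial sum of the controls in the current block takes $O(M^{n_u})$ values.

*The automaton.* Its state is $x_j$, together with the coarse copy and the partial sum when $\delta>h$. We take $\Sigma$ to be a product of lattice boxes containing all values that occur. Transitions that would leave $\Sigma$ are never used from $\sigma_0$, and may be defined arbitrarily. Thus
$$
|\Sigma|=O(N^{2m})\ \text{ if }\delta\le h,\qquad |\Sigma|=O(N^{2n}\delta^{2d-n_u})\ \text{ if }\delta>h .
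$$
With $\eta=h^2$, the emission is
$$
c_j=\eta^{-1}\Big[h\,e^{-s_jA}\big(B(x_j)+\delta G(x_j,\tilde y_j)\big)\hat u_j\Big]_\eta .
$$

Variation of constants gives
$$
y(0)=e^Ay(-1)+\int_{-1}^0e^{-sA}\big(B(x(s))+\delta G(x(s),y(s))\big)\hat u(s)\,ds .
$$
By the core estimate and (10), the integral over step $j$ equals $\eta c_j+O(h^2)$. Consequently
$$
y(0)=e^Ay(-1)+\eta C+O(h), \tag{11}
$$
and we may take $\Lambda=O(N^2)$.

*The value.* Define
$$
V_h=\min_{\text{words}}\ \max_i\ \Big[l_i\big(x_N,\ (e^Ay(-1))_i+\eta C_i\big)\Big]_h .
$$
By Lemma 2 and (11), $|V_h-V(z)|=O(h)$.

For a threshold $\vartheta$, let $a_i=1$ when the $i$-th rounded term is at most $\vartheta$. Lemma 3 then decides whether $V_h\le\vartheta$. Since $V_h$ is a bounded multiple of $h$, binary search finds it with $O(\log N)$ such decisions.

Choose $N=\Theta(1/\varepsilon)$ large enough that the error is at most $\varepsilon$. Then $|\Sigma|=O(S)$ in both cases, and Lemma 3 gives the stated bounds. ∎

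### B. Proof of Theorem 3

We round less often, which permits a coarser lattice for $C$. Take $N=K^{r+1}=\Theta(1/\varepsilon)$ with $K$ an integer, and group the steps into $K$ blocks of duration $1/K$. Keep the points $x_j$ of the previous proof. With $\Gamma(s,x)=e^{-sA}B(x)$, that proof shows
$$
y(0)=e^Ay(-1)+h\sum_j\Gamma(s_j,x_j)\hat u_j+O(h).
$$

Consider a block that starts at step $a$. The automaton stores $x_a$, the current $x_j$, and the running sums over the block
$$
M_\alpha=\sum_j(s_j-s_a,\ x_j-x_a)^\alpha\,\hat u_j
$$
for all multi-indices $\alpha\in\mathbb N^{m+1}$ of total degree at most $r$.

Each entry of $M_\alpha$ lies in $h^{2r}\mathbb Z$ and has size $O(N)$. It is therefore stored exactly, and takes $O(N^{2r+1})$ values. Hence $|\Sigma|=O(N^\kappa)$, where
$$
\kappa=4m+(2r+1)(n_u+1)\binom{m+r+1}{r}.
$$

Let $\eta=h/K$. At the last step of the block, the automaton emits
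$$
\eta^{-1}\Big[h\sum_\alpha\frac{\partial^\alpha\Gamma(s_a,x_a)}{\alpha!}\,M_\alpha\Big]_\eta
$$
and resets the sums. At all other steps it emits zero.

Within a block, $|s_j-s_a|+|x_j-x_a|=O(1/K)$. The Taylor polynomial of degree $r$ thus approximates $\Gamma(s_j,x_j)$ within $O(K^{-r-1})=O(h)$. The $K$ roundings contribute $O(K\eta)=O(h)$ in total.

So (11) holds with this $\eta$, and we may take $\Lambda=O(1/\eta)=O(N^{1+1/(r+1)})$. The last part of the previous proof and Lemma 3 now give the result. ∎

## VI. Nonlinear Private Dynamics

One may ask whether every system of the form (1) admits polynomial time with a memory exponent that depends only on the size of a subsystem.

Pilipczuk and Wrochna [23, Conjecture 1] conjectured that there is no algorithm for Longest Common Subsequence (LCS) on $k$ strings of total length $\ell$ that runs in time $\ell^{\phi(k)}$ and space $\phi(k)\ell^{O(1)}$ for a computable $\phi$. The next theorem is an unconditional reduction. It is an impossibility result only if that conjecture holds.

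**Theorem 4.** *Fix $r\ge1$. Consider control-affine systems (1) with two common states, one control in $[-1,1]$, and $k$ scalar private states. Assume that the dynamics are bounded in $C^r$ by a suitable constant depending only on $r$, and take $l_i=|z_i|$.*

*Suppose that a deterministic algorithm computes $V(0)$ within $\varepsilon$ for all such systems and all $\varepsilon\le1/2$, in time $\varepsilon^{-\phi(k)}$ and memory $\phi(k)\varepsilon^{-c}$, with $\phi$ computable and $c$ independent of $k$. Then the conjecture above is false.*

If the private dynamics are linear, Theorem 2 provides such an algorithm for any $c>4$.

### A. Proof of Theorem 4

*A register program for LCS.* We may assume that the strings are nonempty, that $\ell\ge2$, and that the letters lie in $\{1,\dots,\ell\}$. It suffices to decide, for each $\ell'\le\ell$, whether there is a common subsequence of length $\ell'$.

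Use integer registers $0,\dots,k$, initially zero. Repeat the following instructions $\ell'$ times:

1. Choose a letter and add it to register $0$.
2. For each $i=1,\dots,k$ in turn, choose positions $0\le p<p'$, with $p'$ in string $i$. Test that register $i$ equals $p$ and that register $0$ equals the letter at $p'$. Add $p'-p$ to register $i$.
3. Choose a letter, test that register $0$ equals it, and subtract it.

Finally, for each $i\ge1$, choose a number in $\{0,\dots,\ell\}$ and subtract it from register $i$.

A run is *accepting* if all tests pass and all registers end at zero. An accepting run exists exactly when the required subsequence does.

The program has $J=O(\ell^2)$ instructions. After repeating options, each instruction has exactly $Q=\ell^2$ of them. Option $a$ of instruction $j$ performs some equality tests and then adds $\Delta_{jai}$ to register $i$, where $|\Delta_{jai}|\le\ell$.

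*The control system.* Fix a piecewise polynomial $C^r$ function $\beta:\mathbb R\to[0,1]$, with rational coefficients and breakpoints, that equals one on $[-\frac14,\frac14]$ and vanishes outside $(-\frac12,\frac12)$. Put
$$
\bar\beta=\frac{\beta}{\int\beta},\qquad D=\frac1{10J},\qquad\gamma=\frac DQ,\qquad\eta=\frac{D\gamma^r}{\ell}.
$$
If option $a$ of instruction $j$ tests that register $i$ equals $\vartheta$, let $\psi_{jai}(\xi)=1-\beta(\xi-\vartheta)$. If it does not test register $i$, let $\psi_{jai}=0$.

The common states are $(\tau,q)$, with $\dot\tau=1$ and $\dot q=u$. Write $\sigma_j=\tau/D-10(j-1)$, so that instruction $j$ occupies $0\le\sigma_j\le10$. There are $k+2$ private states $z_0,\dots,z_k,z_*$, with
$$
\dot z_i=\sum_{j,a}\beta\Big(\frac q\gamma-a\Big)\Big[\eta^r\,\bar\beta(\sigma_j-5)\,\psi_{jai}\Big(\frac{z_i}\eta\Big)+\frac\eta D\,\bar\beta(\sigma_j-6)\,\Delta_{jai}\Big],
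$$
$$
\dot z_*=\gamma^r\sum_j\beta\Big(\frac{\sigma_j-6}8\Big)\Big[1-\sum_{a=1}^Q\beta\Big(4\Big(\frac q\gamma-a\Big)\Big)\Big].
$$

This system has the form (1). In each sum, at most one term is nonzero at any point. Also $\eta\le\gamma\le D\le1$ and $\eta|\Delta_{jai}|/D\le\gamma^r$. The derivatives up to order $r$ are therefore bounded by a constant depending only on $r$. Note that $\dot z_*\ge0$.

*An accepting run gives $V(0)=0$.* Let $a_j$ be its options. Move $q$ to $\gamma a_j$ while $0\le\sigma_j\le2$, and hold it there until $\sigma_j=10$. This is possible because the distance is at most $Q\gamma=D$.

Then $z_*$ stays zero. By induction on $j$, every test term vanishes, and after each instruction $z_i$ equals $\eta$ times register $i$. All private states end at zero.

*A small value gives an accepting run.* Let
$$
\varepsilon_0=\min\{\gamma^{r+1}/8,\ D\eta^r\}.
$$
Suppose that some trajectory from zero ends with all private states smaller than $\varepsilon_0$ in absolute value.

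Whenever $4.5\le\sigma_j\le6.5$, the number $q/\gamma$ is at distance less than $1/4$ from $\{1,\dots,Q\}$. Otherwise, since $|\dot q|\le1$, the distance would remain at least $1/8$ for the next $\gamma/8$ units of time. During that time $4\le\sigma_j\le8$, so $\dot z_*=\gamma^r$. This would force $z_*\ge\varepsilon_0$ at the end.

By continuity, $q/\gamma$ stays within $1/4$ of a single integer $a_j$ throughout this window. Consider the run with options $a_j$, carrying out its increments whether or not the tests pass.

Let $e_i$ be the accumulated integral of the test terms in $\dot z_i$. It is nondecreasing, and
$$
0\le e_i\le JD\eta^r\le\eta/10 .
$$
During each test pulse, and at the final time,
$$
z_i=\eta\cdot(\text{register }i)+e_i .
$$
At the final time $|z_i|<\varepsilon_0\le\eta/10$. Hence every register ends at zero, and $e_i=z_i<D\eta^r$.

If a test of register $i$ against $\vartheta$ failed, then $|z_i/\eta-\vartheta|\ge9/10$ throughout its pulse. That pulse would add exactly $D\eta^r$ to $e_i$, a contradiction. The run is therefore accepting.

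*Resources.* Computing $V(0)$ within $\varepsilon=\varepsilon_0/3$ decides the instance. We have $1/\varepsilon\le\ell^{O(1)}$, with an exponent depending only on $r$. Oracle calls can be answered in time and space polynomial in $\ell$ and in the number of bits involved. The assumed algorithm thus solves LCS in time $\ell^{\phi'(k)}$ and space $\phi'(k)\ell^{O(1)}$ for a computable $\phi'$. ∎

## VII. Conclusions and Future Work

For disturbance-free systems with linear private dynamics, a shared control does not prevent exact reconstruction. Equations on the core determine the maximal BRS and BRT of every open target and the minimal BRS of every closed target. This includes both cases left open in [1]. For control-affine systems with a box of controls, the value at a state can be approximated in polynomial time with a memory exponent set by the core alone. Under the conjecture of [23], this guarantee cannot extend to all SCSs.

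The saving is in memory. Unlike the cases solved in [1], the time exponent still grows with the full dimension, and we have not tested the algorithms numerically. Reducing the running time, treating adversarial disturbances, and handling minimal BRTs remain open.
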